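\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\MIN}{\mathsf{MIN}}
\newcommand{\FIB}{\mathsf{FIB}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Least Rank of a Convolution Idempotent\\ with a given Zero-set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least rank of a nonzero convolution idempotent on $\Z_N$ with prescribed zeros. Products of digit-tables give an upper bound $F$. When $N$ has $K\ge2$ prime factors, we prove that the least rank is at least $F^{2/K^2}$. For any $K\ge2$ fixed primes we construct zero-sets whose least rank is $F^{1/K+o(1)}$, so the exponent in the two-prime bound $\sqrt F$ is best possible. We also treat $n$ random zero-set divisors, when the primes are fixed, $n\to\infty$, and $n$ is small compared with every exponent in $N$. With probability tending to one, the least rank is then $e^{(\gamma+o(1))n}$, where $1/\gamma=\sum_{p\mid N}1/\log p$.
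\end{abstract}

\section{Introduction}
\label{sec:intro}

The solutions of $h*h=h$ on $\Z_N$, the \emph{convolution idempotents}, are the signals
\[
h_\JJ(n)=\frac1N\sum_{x\in\JJ}\omega_N^{nx},\qquad \JJ\subseteq\Z_N,\quad \omega_N=e^{2\pi i/N}.
\]
Convolution with $h_\JJ$ is a projection of rank $|\JJ|$. Siripuram and Osgood \cite{SO} asked for the idempotents that vanish on a given set, and found all of them when $N$ is a power of a prime $p$. In their solution, each prescribed class of zeros multiplies the least possible rank by $p$. They left other $N$ open. In the applications the rank is a sampling rate or the size of a tile, and it is the subject of this paper.

\begin{quote}
\emph{Least Rank Problem}: Given $N$ and a set of nonzero indices, how small can a nonempty $\JJ$ be if $h_\JJ$ vanishes on that set?
\end{quote}

One can always assign each zero to a prime, solve the resulting prime-power problems, and combine the solutions. Write $F$ for the least rank obtained in this way. Let $K\ge2$ be the number of primes dividing $N$, and put $1/\gamma=\sum_{p\mid N}1/\log p$. We prove the following.

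\begin{enumerate}
\item For every zero-set the least rank lies between $F^{2/K^2}$ and $F$. For $N=p^aq^b$ it lies between $\sqrt F$ and $F$ (Theorem~\ref{thm:lower}).
\item For any $K\ge 2$ fixed primes there are moduli and zero-sets, with $F\to\infty$, whose least rank is $F^{1/K+o(1)}$ (Theorem~\ref{thm:sharp}). This settles the extremal exponent for two primes. For $K\ge3$ a gap remains.
\item Fix the primes and prescribe zeros at $n$ random divisors of $N$, where $n\to\infty$ and the ratio of $n$ to each exponent in $N$ tends to zero. With probability tending to one the least rank is $e^{(\gamma+o(1))n}$, which is exponentially smaller than $F$ (Theorem~\ref{thm:random}).
\end{enumerate}

For the primes $2$ and $3$, the last statement says that a typical zero multiplies the least rank by $1.529\ldots$, although a single zero already forces rank at least $2$. Theorem~\ref{thm:two} gives explicit zero-sets with the same growth rate.

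The lower bound, in Section~\ref{sec:lower}, comes from an entropy inequality for vanishing sums of roots of unity. The constructions, in Section~\ref{sec:upper}, store the same information in the digits of all $K$ primes at once.

Logarithms are natural, $v_p(s)$ is the exponent of $p$ in $s$, and $H$ is Shannon entropy.

A small example, of a kind found in \cite[Ex.~8.1]{KLMS}, shows how primes can share. Take $N=30$ and ask for $h(5)=h(6)=0$. Treating the two zeros separately gives $F=2\cdot5=10$. But
\[
\JJ=\{0,4,8,12,21\}
\]
is a solution. It meets each class modulo $5$ once, and modulo $6$ it is the multiset $\{0,3\}\cup\{0,2,4\}$.

\section{Motivating Problems}

\subsection{The rate of multicoset sampling}

Sample a signal $f$ at the times $\Z+\JJ/N$, that is, at average rate $|\JJ|$. The spectrum of the sampled signal is
\[
N\sum_{n\in\Z}h_\JJ(-n)\,\hat f(\nu-n).
\]
Suppose $\hat f$ is supported in a bounded set $\Omega$. The aliases disappear on $\Omega$ provided that $h_\JJ(n)=0$ for every integer $n\ne0$ such that $\Omega\cap(\Omega+n)$ has positive measure. Compare \cite[Prop.~2]{SO}. The least rank is the least rate of such a scheme on the given grid.

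Any prescription of zeros occurs in this way. Given positive integers $d$, choose disjoint intervals $I_d\subset[0,1)$ and let $\Omega$ be the union of the sets $I_d\cup(I_d+d)$.

\subsection{Tiling and cyclotomic divisors}

For $d\mid N$, the equation $h_\JJ(d)=0$ says that the cyclotomic polynomial $\Phi_{N/d}$ divides $\sum_{x\in\JJ}z^x$. Small sets with many cyclotomic divisors are central to integer tiling \cite{CM}, to Fuglede's conjecture in $\Z_N$, and to estimates for the Favard length of product Cantor sets \cite{BLV,LM}.

For one divisor $\Phi_s$, the least size is the least prime factor of $s$, by Lam and Leung \cite{LL}. {\L}aba and Marshall \cite{LM} treat several divisors $\Phi_{p^iq^j}$ under the additional hypothesis $q\nmid|\JJ|$. They obtain $|\JJ|\ge p^E$, where $E$ is the number of different positive exponents $i$.

Kiss, {\L}aba, Marshall and Somlai \cite{KLMS} posed the general problem and compared its answer with $F$, which they call the fibered bound. They proved equality in several cases, including at most three divisors on two primes, and gave two-prime examples of strict inequality. Repeating one of their examples at different scales saves some power of $F$. Our results determine the largest power that can be saved with two primes. We know of no earlier lower bound by a power of $F$ that holds for all zero-sets on two or more given primes.

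\section{Orders, Digits and Covers}
\label{sec:digits}

Whether $h_\JJ(n)$ vanishes depends only on the divisor $d=\gcd(n,N)$ \cite[Lemma~1]{SO}. We label this class of indices by its \emph{order} $s=N/d$. A prescription of zeros is then a set $S$ of divisors of $N$, all larger than $1$. A \emph{solution} for $S$ is a nonempty $\JJ\subseteq\Z_N$ such that $h_\JJ$ vanishes at all orders in $S$.

Let $R_N(S)$ be the least size of a solution. Its minimum over all common multiples $N$ of $S$ is the quantity $\MIN(S)$ of \cite{KLMS}, the least size of a nonempty set of integers with the cyclotomic divisors $\Phi_s$, $s\in S$.

A \emph{column} is a pair $(p,i)$ with $p$ prime and $1\le i\le v_p(N)$. The digit $x[p,i]$ of $x\in\Z_N$ is the coefficient of $p^{i-1}$ in the base-$p$ expansion of $x\bmod p^i$. By the Chinese remainder theorem, elements of $\Z_N$ correspond to arbitrary choices of digits in all the columns. So an index set is a digit-table as in \cite{SO}, with a group of columns for each prime.

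The residue of $x$ modulo $s$ is given by the columns $(p,i)$ with $i\le v_p(s)$. We call these \emph{visible} to $s$. The columns $(p,v_p(s))$, for $p\mid s$, are the \emph{top columns} of $s$.

The following test is the elementary part of the de Bruijn--R\'edei--Schoenberg theorem; see \cite[Prop.~2.2]{KLMS}.

\begin{lemma}\label{lem:test}
Let $w:\Z_s\to\mathbb{R}$. Then $\sum_x w(x)\omega_s^{jx}=0$ for all $j$ coprime to $s$ if and only if $w=\sum_{p\mid s}w_p$, where $w_p$ does not depend on the digit in column $(p,v_p(s))$.
\end{lemma}

\begin{IEEEproof}
A function does not depend on that digit exactly when it has period $s/p$. Such functions are spanned by the characters $\omega_s^{jx}$ with $p\mid j$. Together these characters span the orthogonal complement of those with $j$ coprime to $s$.
\end{IEEEproof}

We apply the lemma with $w(x)$ equal to the number of elements of $\JJ$ congruent to $x$ modulo $s$. Say that $\JJ$ \emph{uses} a column if some element has a nonzero digit there.

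\begin{lemma}\label{lem:sum}
If $\JJ_1,\JJ_2$ are solutions for $S_1,S_2$ and use disjoint sets of columns, then $\JJ_1+\JJ_2$ is a solution for $S_1\cup S_2$ of size $|\JJ_1||\JJ_2|$.
\end{lemma}

\begin{IEEEproof}
There are no carries, so the sums are distinct and $h_{\JJ_1+\JJ_2}=Nh_{\JJ_1}h_{\JJ_2}$.
\end{IEEEproof}

A \emph{cover} of $S$ is a set $\CC$ of columns containing a top column of each $s\in S$. Let $\JJ_\CC$ consist of all $x$ whose digits outside $\CC$ are zero. It is a solution by Lemma~\ref{lem:test}. The bound called $F$ above is
\[
\FIB(S)=\min_{\CC}|\JJ_\CC|=\min_{\CC}\prod_{(p,i)\in\CC}p,
\]
in agreement with \cite[Prop.~3.2]{KLMS}. Thus
\[
\MIN(S)\le R_N(S)\le\FIB(S).
\]

A \emph{fractional cover} is a function $u\ge0$ on the columns with
\begin{equation}\label{eq:frac}
\sum_{p\mid s}u(p,v_p(s))\ge1\qquad(s\in S).
\end{equation}
Let $\FIB^*(S)$ be the minimum of $\prod_{(p,i)}p^{u(p,i)}$ over fractional covers. Its logarithm is the value of a linear program, and $\FIB^*(S)\le\FIB(S)$.

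From now on $\PP=\{p_1,\dots,p_K\}$ is a set of primes containing every prime factor of every order in $S$, and
\[
\gamma=\Big(\sum_{p\in\PP}\frac1{\log p}\Big)^{-1}.
\]

\section{A Lower Bound for every $N$}
\label{sec:lower}

\subsection{The entropy of a vanishing sum}

With three or more primes, the functions $w_p$ in Lemma~\ref{lem:test} cannot always be taken nonnegative, even when $w\ge0$ \cite{LL}. The next lemma allows them to have either sign.

\begin{lemma}\label{lem:entropy}
Let $T$ be a nonempty finite set of primes, and let $(Y_p)_{p\in T}$ be a random element of $\prod_{p\in T}\{0,\dots,p-1\}$. Suppose its mass function is a sum of functions, each of which does not depend on some coordinate. Then
\[
\sum_{p\in T}\frac{H(Y_p)}{\log p}\ge1 .
\]
\end{lemma}

\begin{IEEEproof}
Relabel the values of $Y_p$ as $1,\dots,p$, in order of nonincreasing probability. Put
\[
\varphi_p(j)=\operatorname{sign}\Big(\frac{p+1}2-j\Big),\qquad
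\theta_p=1-\E\,\varphi_p(Y_p).
\]
Since $\sum_j\varphi_p(j)=0$, the hypothesis gives $\E\prod_p\varphi_p(Y_p)=0$. For $a,b\in[-1,1]$ we have $1-ab\le(1-a)+(1-b)$. By induction,
\[
1-\prod_p\varphi_p(Y_p)\le\sum_p\big(1-\varphi_p(Y_p)\big).
\]
Taking expectations gives $\sum_p\theta_p\ge1$.

It remains to show that $H(Y_p)\ge\theta_p\log p$. A nonincreasing mass function is a mixture of the uniform distributions on $\{1,\dots,m\}$, for $1\le m\le p$. Entropy is concave and $\theta_p$ is affine, so it suffices to check these distributions.

Since $\sum_{j\le m}\varphi_p(j)=\min(m,p-m)$, they have $\theta_p=\max(0,2-p/m)$. We therefore need $\log m\ge(2-p/m)\log p$, which is the same as
\[
\log(p/m)\le(p/m-1)\log p .
\]
For $p\ge3$ this follows from $\log z\le z-1$ and $\log p>1$. For $p=2$ it is an equality at both $m=1$ and $m=2$.
\end{IEEEproof}

\subsection{From entropy to covers}

\begin{theorem}\label{thm:lower}
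Let $\JJ\subseteq\Z_N$ be a solution for a nonempty set $S$ of orders whose prime factors lie in $\PP$. There is a fractional cover $u$ of $S$ such that
\begin{equation}\label{eq:load}
\sum_i u(p,i)\le\frac{\log|\JJ|}{\log p}\qquad\text{for every }p\in\PP .
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] $\FIB^*(S)\le|\JJ|^{K}$.
\item[(b)] If $K\ge2$, then $\FIB(S)\le|\JJ|^{K^2/2}$.
\item[(c)] If every order has at most $\rho$ distinct prime factors, then $\FIB(S)\le|\JJ|^{\rho K}$.
\item[(d)] If $S$ contains $n$ orders, no two of which share a top column, then $|\JJ|\ge e^{\gamma n}$.
\end{enumerate}
\end{theorem}

For $K=1$, part (d) is the bound $|\JJ|\ge p^n$ that follows from \cite{SO}.

\begin{IEEEproof}
Let $X$ be uniformly distributed on $\JJ$. For $p\in\PP$ define
\[
u(p,i)=\frac{H\big(X[p,i]\,\big|\,X\bmod p^{i-1}\big)}{\log p},
\]
and set $u=0$ on any other columns. The chain rule gives
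\[
\sum_iu(p,i)\log p=H\big(X\bmod p^{v_p(N)}\big)\le\log|\JJ|,
\]
which is \eqref{eq:load}.

Fix $s\in S$ and put $s'=s/\prod_{p\mid s}p$. Conditioning on $X\bmod s'$ fixes all digits visible to $s$ except the top ones. By Lemma~\ref{lem:test}, each conditional law of the top digits satisfies the hypothesis of Lemma~\ref{lem:entropy}. Averaging over the condition gives
\[
\sum_{p\mid s}\frac{H\big(X[p,v_p(s)]\,\big|\,X\bmod s'\big)}{\log p}\ge1 .
\]
The residue $X\bmod s'$ determines $X\bmod p^{v_p(s)-1}$, and conditioning on less cannot decrease entropy. This proves \eqref{eq:frac}.

For (a), multiply \eqref{eq:load} by $\log p$ and sum over $p$. For (c), the columns with $u\ge1/\rho$ form a cover $\CC$, and $\log|\JJ_\CC|\le\rho K\log|\JJ|$. For (d), sum \eqref{eq:frac} over the $n$ orders to get
\[
n\le\sum_{(p,i)}u(p,i)\le\gamma^{-1}\log|\JJ|.
\]

Part (b) uses Lov\'asz's rounding for $K$-partite hypergraphs (see \cite{AHK}), which we include. For $K\ge2$ there are variables $U_p$, $p\in\PP$, each uniform on $[0,1]$, whose sum is identically $K/2$. Indeed, use pairs $(U,1-U)$ and, if $K$ is odd, one triple $(U,V,\frac32-U-V)$ with $V=U+\frac12\bmod1$. Let
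\[
\CC=\{(p,i):p\in\PP,\ u(p,i)\ge 2U_p/K\}.
\]
The thresholds $2U_p/K$ sum to $1$, so \eqref{eq:frac} shows that $\CC$ is always a cover. It contains $(p,i)$ with probability at most $Ku(p,i)/2$. Hence
\[
\log\FIB(S)\le\E\log|\JJ_\CC|\le\frac K2\cdot K\log|\JJ| .
\]
\end{IEEEproof}

\section{Idempotents that Approach the Bound}
\label{sec:upper}

We want \eqref{eq:load} to be nearly tight for all primes at once. Suppose $p^m\approx q^{m'}$. We would like a table with about $p^m$ rows that is uniform on $m$ columns of $p$ and also on $m'$ columns of $q$. Exact uniformity would force the number of rows to be divisible by $p^mq^{m'}$.

We therefore allow small errors in these \emph{main} columns and cancel them using \emph{auxiliary} columns of another prime. The rows that do the cancelling have errors of their own. The task is to close this process while using only a subexponential number of auxiliary strings.

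\subsection{Balanced tables}

Fix integers $A,q\ge2$ and $m\ge1$. Put
\[
\XX=\{0,\dots,A-1\}^m,\qquad \YY=\{0,\dots,q-1\}^m .
\]
A string $x\in\XX$ will fill auxiliary columns, and $y\in\YY$ will fill main columns. For functions on $\XX\times\YY$, let $\alpha_t$ average over the letter $x_t$ and let $\beta_t$ average over $y_t$. These operators are commuting projections. Define
\[
\Delta_t=(1-\alpha_t)(1-\beta_t),\qquad
\sigma_t=\prod_{j<t}\alpha_j\prod_{j>t}\beta_j .
\]
A function $f$ is \emph{balanced} if $\sigma_t\Delta_tf=0$ for $1\le t\le m$. In that case
\begin{equation}\label{eq:split}
\sigma_tf=\alpha_t\sigma_tf+\beta_t(1-\alpha_t)\sigma_tf .
\end{equation}
The first term does not depend on $x_t$, and the second does not depend on $y_t$.

For $L\ge1$, let $\Xi\subseteq\XX$ be the set of strings in which any two nonzero letters are more than $L$ positions apart. Such a string has at most $m/L+1$ nonzero letters. Listing their positions and values gives
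\begin{equation}\label{eq:Xi}
|\Xi|\le(mA)^{m/L+1}.
\end{equation}

\begin{lemma}\label{lem:balanced}
Put $Q=Aq^{L+2}$. Let $M$ be a multiple of $Q$ with $M\ge5m|\Xi|^2Qq^m$. There is a balanced function $f$ with nonnegative integer values, supported on $\Xi\times\YY$, such that
\[
\sum_{y}f(x,y)=M\qquad\text{for every }x\in\Xi .
\]
\end{lemma}

The point is that $M$ need only be divisible by $Q$, which can be much smaller than $q^m$.

\begin{IEEEproof}
Call $x\mapsto\sum_yf(x,y)$ the \emph{marginal} of $f$.

\emph{Correcting a function.} If $j\ne t$, then $\sigma_j$ has $\alpha_t$ or $\beta_t$ as a factor, so $\sigma_j\Delta_t=0$. Also $\Delta_t^2=\Delta_t$. It follows that if $\sigma_t\Delta_te=0$ for all $t$ outside a set $T$, then
\begin{equation}\label{eq:correct}
e-\sum_{t\in T}\Delta_te
\end{equation}
is balanced. It has the same marginal as $e$, because each $\Delta_te$ has marginal zero. If $|e|\le1$, its absolute value is at most $1+4m\le5m$.

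\emph{Signed building blocks.} Write $M/Q=Rq^m+r$, with integers $R$ and $0\le r<q^m$. Then $R\ge5m|\Xi|^2$. Let $g$ be the indicator of any $r$ strings in $\YY$. For each $\xi\in\Xi$ we construct a function $\varepsilon_\xi$ on $\XX$ and a balanced function $f_\xi$, supported on $\Xi\times\YY$, with marginal $r\varepsilon_\xi$.

For $\xi=0$, let $\varepsilon_0=\delta_0$. Define $f_0$ by \eqref{eq:correct}, with $e(x,y)=\varepsilon_0(x)g(y)$ and $T=\{1,\dots,m\}$. Every $x$ in its support has at most one nonzero letter, and so lies in $\Xi$.

For $\xi\ne0$, let $t_0$ be the position of its first nonzero letter, and let $\xi'\in\Xi$ be obtained by changing that letter to zero. Put
\begin{gather*}
\varepsilon_\xi=\delta_\xi-\delta_{\xi'},\qquad W=\{t\ge1:t_0-L\le t\le t_0\},\\
e(x,y)=\varepsilon_\xi(x)\Big(\prod_{t\in W}\beta_t\,g\Big)(y).
\end{gather*}
For $t\in W$ we have $(1-\beta_t)e=0$. For $t>t_0$ we have $\sigma_te=0$, because $\alpha_{t_0}e=0$. We may therefore define $f_\xi$ by \eqref{eq:correct} with $T=\{t:1\le t<t_0-L\}$.

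For $t\in T$, each string $x$ in the support of $\Delta_te$ agrees with $\xi$ or $\xi'$ outside position $t$. Both $\xi$ and $\xi'$ vanish before position $t_0$, and $t_0-t>L$. Hence $x\in\Xi$, as required.

In both cases $|e|\le1$ and $q^{L+1}e$ is integer-valued. So $|f_\xi|\le5m$ and $Qf_\xi$ is integer-valued.

\emph{Positivity.} Each $\delta_\xi$ is the telescoping sum $\varepsilon_\xi+\varepsilon_{\xi'}+\dots+\varepsilon_0$, which has at most $|\Xi|$ terms. Thus $1_\Xi$ is a sum of at most $|\Xi|^2$ functions $\varepsilon_\xi$, with repetitions. Let $\tilde f$ be the corresponding sum of the $f_\xi$. It has marginal $r1_\Xi$, and $|\tilde f|\le5m|\Xi|^2\le R$. Set
\[
f=Q\big(R\,1_{\Xi\times\YY}+\tilde f\big).
\]
This function is nonnegative and integer-valued. It is balanced, since $1_{\Xi\times\YY}$ does not depend on $y$. Its marginal on $\Xi$ is $Q(Rq^m+r)=M$.
\end{IEEEproof}

\subsection{Sharing rows among the primes}

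Let $K\ge2$, and read the indices of $p_1,\dots,p_K$ cyclically. Fix integers $\kappa\ge1$ and $m_1,\dots,m_K\ge0$. A family of orders
\[
s(k,t,c),\qquad 1\le k\le K,\quad1\le t\le m_k,\quad1\le c\le\kappa,
\]
with prime factors in $\PP$, is \emph{staggered} if the exponents of each prime $p_k$ satisfy three conditions.
\begin{enumerate}
\item[(i)] In $s(k,t,c)$ the exponent is positive, independent of $c$, and strictly increasing in $t$.
\item[(ii)] In the orders $s(k-1,t,c)$ the exponents are positive, distinct, and below all those in (i). Exponents with larger $t$ are smaller.
\item[(iii)] In all remaining orders the exponents are below all those in (i) and (ii). They may be zero.
\end{enumerate}
The columns of $p_k$ given by (i) are its main columns, and those given by (ii) are its auxiliary columns. A column of $p_1$ is \emph{spare} if it is visible to no order in the family.

\begin{proposition}\label{prop:share}
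There is a constant $B$, depending only on $\PP$ and $\kappa$, with the following property. Let $S$ be a staggered family of divisors of $N$, and let $\Lambda\ge2$ satisfy $p_k^{m_k}\le e^\Lambda$ for all $k$. Suppose that a set of at least $B\Lambda$ spare columns is given. Then $S$ has a solution $\JJ\subseteq\Z_N$ with
\[
\log|\JJ|\le\Lambda+B\sqrt{\Lambda\log\Lambda}
\]
that uses only top columns of $S$ and the given spare columns.
\end{proposition}

\begin{IEEEproof}
Let $y^k_t$ denote the digit in the top $p_k$-column of the orders $s(k,t,c)$. Let $x^k_t$ denote the block of $\kappa$ digits in their top $p_{k+1}$-columns. We regard this block as one letter from an alphabet of size $p_{k+1}^\kappa$. By (i) and (ii), all these columns are distinct.

Put $L=\lceil\sqrt{\Lambda\log\Lambda}\,\rceil$. For each $k$ use Lemma~\ref{lem:balanced} with $A=p_{k+1}^\kappa$, $q=p_k$ and $m=m_k$, and call its data $\Xi_k,Q_k$. Indices with $m_k=0$ are simply omitted. Let $M$ be the least multiple of $\prod_kQ_k$ that meets the size requirement of the lemma for every $k$, and let $f_k$ be the resulting functions. By \eqref{eq:Xi}, both $\log|\Xi_k|$ and $\log Q_k$ are $O(\sqrt{\Lambda\log\Lambda})$. Therefore
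\begin{equation}\label{eq:size}
\log\Big(M\prod_k|\Xi_k|\Big)\le\Lambda+O\big(\sqrt{\Lambda\log\Lambda}\big).
\end{equation}

For each $(x^1,\dots,x^K)\in\prod_k\Xi_k$, create $M$ rows with these auxiliary digits. Number them in the spare columns, which takes $O(\Lambda)$ columns and makes all rows distinct. Separately for each $k$, fill in $y^k$ so that exactly $f_k(x^k,y)$ of these $M$ rows receive the string $y$. All other digits are zero. The rows form a set $\JJ$ whose size is bounded by \eqref{eq:size}.

We check that $h_\JJ$ vanishes at $s=s(k,t,c)$. Among the filled columns, those visible to $s$ are
\begin{itemize}
\item all of $x^{k-1}$ and $y^k_1,\dots,y^k_t$, in the prime $p_k$;
\item $x^k_{t+1},\dots,x^k_{m_k}$ and part of $x^k_t$, in the prime $p_{k+1}$.
\end{itemize}
In particular no digit of $y^l$ is visible when $l\ne k$. The number of rows with given $x^1,\dots,x^K$ and $y^k$ is
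\[
f_k(x^k,y^k)\prod_{l\ne k}1_{\Xi_l}(x^l).
\]
Sum this over $x^k_j$ for $j<t$ and over $y^k_j$ for $j>t$. By \eqref{eq:split}, the result is a function not depending on the block $x^k_t$ plus a function not depending on $y^k_t$.

To obtain the counts of $\JJ$ modulo $s$, sum over the remaining invisible digits and multiply by the indicator that the unfilled visible columns are zero. After these operations, the first function does not depend on the top $p_{k+1}$-digit of $s$, and the second does not depend on its top $p_k$-digit. Lemma~\ref{lem:test} completes the proof.
\end{IEEEproof}

\subsection{The extremal exponent}

\begin{theorem}\label{thm:sharp}
Fix a set $\PP$ of $K\ge2$ primes. There are moduli $N$ with exactly these prime factors, and sets of orders $S$, for which $F=\FIB(S)=\FIB^*(S)$ is arbitrarily large and
\[
F^{1/K}\le\MIN(S)\le R_N(S)\le F^{1/K}e^{O(\sqrt{\log F\log\log F})}.
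\]
The implied constant depends only on $\PP$.
\end{theorem}

Thus the exponent in Theorem~\ref{thm:lower}(a) is best possible for every $\PP$. The exponent in Theorem~\ref{thm:lower}(b) is best possible for every pair of primes.

\begin{IEEEproof}
Choose $\kappa$ with $2^\kappa\ge\max\PP$. For large $\Lambda$ take a staggered family with $m_k=\lfloor\Lambda/\log p_k\rfloor$ and all exponents in (iii) equal to zero. Each order then has just two top columns, one main and one auxiliary.

Consider any fractional cover, and let $u$ be its value on the main column belonging to $(k,t)$. Its value on each of the $\kappa$ associated auxiliary columns is at least $\max(0,1-u)$. These $\kappa+1$ columns contribute at least
\[
u\log p_k+\kappa\max(0,1-u)\log2\ge\log p_k
\]
to the logarithm of its cost. Different pairs $(k,t)$ have disjoint sets of columns, so $\FIB^*(S)\ge\prod_kp_k^{m_k}$.

The main columns form a cover of exactly this cost. Hence $\FIB(S)=\FIB^*(S)=e^{K\Lambda-O(1)}$. Choose $N$ with enough spare columns, and apply Proposition~\ref{prop:share} and Theorem~\ref{thm:lower}(a).
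\end{IEEEproof}

\subsection{The growth rate for two primes}

\begin{theorem}\label{thm:two}
Let $\PP=\{p,q\}$ and $S=\{p^{i_t}q^{j_t}:1\le t\le n\}$, where the $i_t$ are distinct positive integers, and so are the $j_t$. Let $\ell$ be the size of the largest chain in $S$ under divisibility. Then
\[
\gamma n\le\log\MIN(S)\le\gamma n+O\Big(\sqrt{n\ell\log(en/\ell)}\Big),
\]
with a constant depending only on $p$ and $q$. In particular, $\log\MIN(S)\sim\gamma n$ whenever $\ell=o(n)$.
\end{theorem}

For example, $S=\{2^i3^{n+1-i}:1\le i\le n\}$ has $\FIB(S)=2^n$, whereas $\MIN(S)^{1/n}\to1.529\ldots$.

\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:lower}(d).

Suppose first that $S$ is an antichain of size $b$, so that the exponents of $q$ decrease as those of $p$ increase. Assign to $p$ the $m_1=\lfloor\gamma b/\log p\rfloor$ orders with the largest exponents of $p$. Assign to $q$ the other $m_2\le\gamma b/\log q+1$ orders. This family is staggered with $\kappa=1$. Proposition~\ref{prop:share}, with $\Lambda=\gamma b+\log q+2$, gives a solution with
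\[
\log|\JJ|\le\gamma b+O\big(\sqrt{b\log(eb)}\big).
\]

In general, group the orders by the size of the largest chain ending at them. This partitions $S$ into $\ell$ antichains. Take $N$ large enough to give each antichain its own spare columns, above all top columns of $S$, and combine the solutions by Lemma~\ref{lem:sum}. The function $\sqrt{b\log(eb)}$ is concave for $b\ge1$, so the errors sum to $O(\sqrt{n\ell\log(en/\ell)})$.
\end{IEEEproof}

\subsection{The growth rate for a typical sparse zero-set}

\begin{theorem}\label{thm:random}
Fix a set $\PP$ of $K\ge2$ primes, and let $N=\prod_{p\in\PP}p^{a_p}$. Choose divisors $s_1,\dots,s_n$ of $N$ independently and uniformly, and let $S=\{s_1,\dots,s_n\}\setminus\{1\}$. If $n\to\infty$ and $n/\min_pa_p\to0$, then, in probability,
\[
\frac{\log R_N(S)}n\to\gamma,\qquad\frac{\log\MIN(S)}n\to\gamma,
\]
while $n^{-1}\log\FIB(S)\to\log\min\PP>\gamma$.
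\end{theorem}

\begin{IEEEproof}
Call a sample \emph{clean} if, for every $p$, its exponent of $p$ is positive and differs from that of every other sample. A sample fails to be clean with probability at most $\sum_pn/(a_p+1)=o(1)$. So with probability tending to one, all but $o(n)$ samples are clean.

Theorem~\ref{thm:lower}(d) now gives $\log\MIN(S)\ge(\gamma-o(1))n$. The assertion about $\FIB(S)$ also follows: each clean sample needs a column of its own, and that column can be taken in the smallest prime. It remains to bound $R_N(S)$ from above. We do so by dividing most of $S$ into copies of one staggered pattern.

Fix $\epsilon\in(0,1/3)$. Put $m_k=\lfloor\Lambda/\log p_k\rfloor$ and $b=\sum_km_k$, so that $b\ge\Lambda/\gamma-K$. With $B$ as in Proposition~\ref{prop:share} for $\kappa=1$, fix $\Lambda$ so large that
\[
\Lambda+B\sqrt{\Lambda\log\Lambda}\le(\gamma+\epsilon)b .
\]
Choose a staggered family with these parameters in which the exponents of each prime form a permutation of $1,\dots,b$. This is possible by listing those in (iii) first, then those in (ii), then those in (i). Let $\pi(1),\dots,\pi(b)\in\{1,\dots,b\}^K$ be its exponent vectors. Any $b$ orders with positive exponents in the same relative order, for every prime, are also staggered.

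Generate the exponents of each sample as $\lfloor(a_p+1)U_p\rfloor$, with $U$ uniform on $[0,1)^K$. Fix an integer $G>b$ with $(1-b/G)^K\ge1-\epsilon$. Cut $[0,1)^K$ into equal cubes indexed by $\{1,\dots,G\}^K$. With probability tending to one, every cube contains at least $(1-\epsilon)n/G^K$ clean samples.

For each $z\in\{0,\dots,G-b-1\}^K$, form $\lfloor(1-\epsilon)n/(bG^K)\rfloor$ groups. Each group takes one clean sample from each of the cubes
\[
z+\pi(1),\ \dots,\ z+\pi(b).
\]
A cube occurs for at most $b$ values of $z$, so all groups can be chosen disjoint. Every group is staggered. For large $n$, at most $3\epsilon n$ samples are left over.

No group uses a cube whose first index is $G$. Thus the columns $(p_1,i)$ with $i>(a_{p_1}+1)(1-1/G)$ are spare for every group. At least $a_{p_1}/G-1-n$ of them are not top columns of any sample. Since $a_{p_1}/n\to\infty$, each group can be given $\lceil B\Lambda\rceil$ such columns of its own.

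Proposition~\ref{prop:share} gives each group a solution of size at most $e^{(\gamma+\epsilon)b}$. For the leftover orders use $\JJ_\CC$, where $\CC$ consists of one top column from each. Because the grouped samples are clean, all these solutions use disjoint sets of columns. There are at most $n/b$ groups, so Lemma~\ref{lem:sum} gives
\[
\log R_N(S)\le(\gamma+\epsilon)n+3\epsilon n\log\max\PP .
\]
Since $\epsilon$ was arbitrary, the theorem follows.
\end{IEEEproof}

\subsection{Additional comments}

The proof of Theorem~\ref{thm:lower} applies to any nonzero polynomial with nonnegative real coefficients that is divisible by $\Phi_s$ for all $s\in S$. One takes $X$ distributed according to the coefficients and replaces $|\JJ|$ by the number of terms.

Nonnegativity cannot be dropped, even if the coefficients have nonzero sum. For $S=\{p^{n+1-t}q^t:1\le t\le n\}$, apply \eqref{eq:correct} to a point mass, with $A=p$ and $m=n$. After multiplication by $pq$, this gives an integer polynomial that is divisible by every $\Phi_s$, has coefficient sum $pq$, and has only $O(n)$ terms.

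Making a signed solution positive by adding a constant one is a familiar step in design theory \cite{GJ,W}. Lemma~\ref{lem:balanced} carries it out on the small set $\Xi\times\YY$, which is what preserves the saving. The constructions are asymptotic, and we have not tried to make them efficient for small $N$.

For $K\ge3$, let $c(\PP)$ be the least exponent such that $\FIB(S)\le\MIN(S)^{c(\PP)}$ for all $S$ on the primes $\PP$. Theorems~\ref{thm:lower} and~\ref{thm:sharp} give $K\le c(\PP)\le K^2/2$, and the gap comes entirely from rounding the fractional cover. We do not know whether $c(\PP)=K$.

\end{document}
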